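\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\lmo}{\mathrm{lmo}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\FedFW}{\textsc{FedFW}}
\newcommand{\CV}{\textsc{FedFW-cv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Federated Frank-Wolfe at the Centralized Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Federated Frank-Wolfe algorithm (\FedFW) of Dadras, Banerjee, Prakhya and Yurtsever, each client performs one linear minimization per round and uploads one extreme point of the feasible set. Its guarantee for smooth convex losses is $\cO(\varepsilon^{-2})$ rounds. We give an algorithm with the same oracle calls and messages per round that needs only
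\[
\cO\Big(\frac{LD^2}{\varepsilon}+\kappa^2\log\Big(1+\frac{G^2D^2}{\kappa^2\varepsilon^2}\Big)\Big)
\]
rounds. Here $L$ is the smoothness constant, $D$ is the diameter of the set, $\kappa$ is its ratio of diameter to width, and $G$ bounds the client gradients at a solution. The leading term is that of centralized Frank-Wolfe, without the compression factor present in earlier compressed variants. For any fixed number $n\ge2$ of clients and any $\kappa\ge6$, we prove a matching lower bound for deterministic protocols of this kind. Variants of the method improve the non-convex and the stochastic convex complexities of \FedFW{} from $\cO(\varepsilon^{-3})$ to $\cO(\varepsilon^{-2})$.
\end{abstract}

\section{Introduction}

We study how fast a federated Frank-Wolfe (FW) method can solve
\begin{equation}\label{eq:problem}
\min_{x\in\dom}\ F(x):=\avg f_i(x).
\end{equation}
Client $i$ holds the loss $f_i:\R^p\to\R$, whose gradient is $L$-Lipschitz for some $L>0$. The set $\dom$ is compact and convex, with diameter at most $D$. We fix a solution $x^*$ and write $F^*=F(x^*)$. Norms are Euclidean, and a bar denotes an average over the clients. The set is accessed through a linear minimization oracle (LMO), a fixed map
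\[
\lmo(g)\in\operatorname*{argmin}_{x\in\dom}\ \ip{g}{x}
\]
whose values are extreme points of $\dom$. We call these points \emph{atoms}.

Dadras, Banerjee, Prakhya and Yurtsever \cite{fedfw} introduced \FedFW{} for this problem, and we keep its budget. In one \emph{round}, each client evaluates at most one gradient and one LMO and uploads at most one atom; the server then broadcasts at most one vector. Atoms are often short messages, such as a signed coordinate or a rank-one matrix. The main theorem of \cite{fedfw} gives error $\cO(t^{-1/2})$ after $t$ rounds for convex losses, whereas centralized FW has error $\cO(LD^2/t)$. We show that the centralized rate is attainable after an initial phase, and we determine the length of that phase.

The length depends on the shape of $\dom$. Define
\[
\omega(e):=\max_{u,v\in\dom}\ip{e}{u-v},\qquad 0<w\le\min_{\norm e=1}\omega(e),\qquad \kappa:=D/w\ge1 .
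\]
The minimum is the \emph{width} of $\dom$. Its positivity is not an extra assumption. If $\dom$ has empty interior and is not a point, we carry out the analysis in its affine hull. The algorithms need no change, since they use gradients only through the LMO and through inner products with differences of atoms. One can take $\kappa^2=1$ for a Euclidean ball, $\kappa^2=p$ for an $\ell_1$ ball, and $\kappa^2=d$ for a nuclear-norm ball of $d\times d$ matrices.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} develops our method, \CV, and states its $\cO(\varepsilon^{-1})$ complexity (Theorem~\ref{thm:main}) and the matching lower bound (Theorem~\ref{thm:lower}). Section~\ref{sec:variants} treats non-convex losses, unknown problem constants and stochastic gradients. Section~\ref{sec:conclusions} lists the limitations. The appendices contain all proofs.

\section{Related Work}\label{sec:related}

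\paragraph{Federated Learning.}
Control variates are an established remedy for differences between clients; \textsc{Scaffold} \cite{scaffold} is the standard example. \textsc{Diana} \cite{diana} and EF21 \cite{ef21} learn client gradients from compressed differences. We use both ideas. We also refresh the control variates at a reference point whose quality is measured by its objective residual, as in proximal SVRG \cite{xiao}. Communication lower bounds for convex optimization go back to Tsitsiklis and Luo \cite{tl}; see also \cite{ak,ghadiri}. Ours applies the classical fooling-set argument to a well-rounded polytope with few vertices.

\paragraph{Frank-Wolfe Algorithm.}
Centralized FW has rate $\cO(1/t)$ for convex objectives \cite{jaggi} and $\cO(t^{-1/2})$ for non-convex ones \cite{lj}. \FedFW{} builds on the penalty method of \cite{hcgm}. That method and its augmented Lagrangian version \cite{cgal} have $\cO(t^{-1/2})$ guarantees under general affine constraints. A recent extension to non-convex composite problems has an $\cO(t^{-1/4})$ stationarity rate \cite{frames}. Complexity $\cO(\varepsilon^{-2})$ is known for centralized convex problems that are stochastic \cite{cgs} or non-smooth \cite{an}. Our procedure for transmitting a vector is a form of matching pursuit \cite{mz}, whose linear rate in terms of a width is known \cite{lktj}. Its accept-or-halve rule resembles that of lazy FW methods \cite{lazy}.

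The distributed FW methods of \cite{wai,dcgs,qfw} exchange dense vectors or quantized gradients. Bellet et al.\ \cite{bellet} prove matching bounds for a different problem, in which the atoms are distributed across the nodes.

Apart from \cite{fedfw}, the closest result is due to Nazykov et al.\ \cite[Corollary~3.19]{zoo}. Given a compressor $\mathcal C$ with $\norm{\mathcal C(e)-e}^2\le(1-1/\delta)\norm e^2$, their EF21-FW has a convex bound with leading term $\delta LD^2/t$. Its non-convex bound is $\cO((\Delta+\delta LD^2)/\sqrt t)$, where $\Delta$ is the initial residual. One step of matching pursuit over differences of atoms is such a compressor, with $\delta=\kappa^2$. Thus, if clients may also upload real coefficients, their result already yields the leading term $\kappa^2LD^2/t$. The compression parameter also multiplies the $1/t$ term in their \textsc{Diana} and \textsc{Marina} variants. Theorem~\ref{thm:main} removes this factor, which equals the dimension for the $\ell_1$ ball, and uploads atoms only.

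\section{Federated Frank-Wolfe with Control Variates}\label{sec:alg}

\FedFW{} keeps local models $X=(x_1,\dots,x_n)$ and penalizes their disagreement. The gradients $\nabla f_i(x^*)$ pull these models apart even at a solution. To offset this, the penalty grows like $\sqrt t$, which slows the FW steps. We instead cancel the pull with vectors $h_i\approx\nabla f_i(x^*)$ and use the surrogate
\begin{equation}\label{eq:phi}
\Phi(X):=\avg\Big(f_i(x_i)-\ip{h_i-\bar h}{x_i}+\frac\lambda2\norm{x_i-\bar x}^2\Big).
\end{equation}
It agrees with $F$ when all local models coincide. An FW step on $\Phi$ over $\dom^n$ takes one round.

The key point is that rough control variates suffice. To reach error $\varepsilon$ with $\lambda=\cO(L)$, we need the $h_i$ only to accuracy $\cO(\sqrt{L\varepsilon})$ in root mean square. The client gradients at any $2\varepsilon$-suboptimal point are already this accurate. So each halving of the error requires only a constant-factor improvement of the $h_i$. This costs about $\kappa^2$ atoms per client, however many FW steps follow.

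To transmit $h_i$ by atoms, put $a(e):=\lmo(-e)-\lmo(e)$, so that
\begin{equation}\label{eq:a}
\ip{e}{a(e)}=\omega(e)\ge w\norm e,\qquad \norm{a(e)}\le D .
\end{equation}
An \emph{exchange} takes two rounds. The client first uploads $\lmo(e)$. It then either \emph{accepts}, by uploading $\lmo(-e)$, or \emph{passes}, by repeating the first atom. The difference of the two messages is $a(e)$ or $0$. In the procedure \textsc{Refine} below, a client accepts only when $a(e)\ne0$. The server can therefore reproduce every update of $h_i$ and $\rho$.

\begin{algorithm}[ht]
\caption{\CV}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} $z^0\in\dom$ and $L,G,D,w>0$. Set $h_i=0$ for all $i$, and $\varepsilon_0=GD+LD^2/2$.
\FOR{stage $k=1,2,\dots$}
\STATE $\varepsilon_k=2^{-k}\varepsilon_0$, \quad $u_k=\min\{G,\varepsilon_k/w\}$, \quad $R_k=u_k+4\sqrt{L\varepsilon_k}$
\STATE $\lambda_k=4R_k^2/\varepsilon_k$, \quad $N_k=\lceil10\lambda_kD^2/\varepsilon_k\rceil$
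\IF{$u_k<G$}
\STATE Each client runs $\textsc{Refine}(\nabla f_i(z^{k-1}),\,2u_k+3LD,\,u_k/2)$. The server broadcasts $\bar h$.
\ENDIF
\STATE Set $x_i=\bar x=z^{k-1}$ for all $i$.
\FOR{$j=1,\dots,N_k$, with $\eta_j=2/(j+1)$,}
\STATE Client $i$ uploads $s_i=\lmo\big(\nabla f_i(x_i)-h_i+\bar h+\lambda_k(x_i-\bar x)\big)$ and sets $x_i\leftarrow(1-\eta_j)x_i+\eta_js_i$.
\STATE The server broadcasts $\bar x\leftarrow(1-\eta_j)\bar x+\eta_j\bar s$.
\ENDFOR
\STATE $z^k=\bar x$
\ENDFOR
\medskip
\STATE \textbf{procedure} $\textsc{Refine}(g,M,\tau)$ at client $i$: set $\rho=M$.
\FOR{$\lceil12\kappa^2\rceil+\lceil\log_2(M/\tau)\rceil$ exchanges}
\STATE Let $e=g-h_i$. If $\omega(e)\ge w\rho/2$, accept and set $h_i\leftarrow h_i+\frac{w\rho}{2D^2}\,a(e)$. Otherwise pass and halve $\rho$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Guarantees}

Let $\hat x^t$ be the output $z^k$ of the last stage completed within $t$ rounds, or $z^0$ if there is none. The rounds spent in \textsc{Refine} are included in $t$. Define
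\[
\cT(\varepsilon):=\frac{LD^2}{\varepsilon}+\kappa^2\log\Big(1+\frac{G^2D^2}{\kappa^2\varepsilon^2}\Big).
\]

\begin{theorem}\label{thm:main}
Let the $f_i$ be convex and $L$-smooth, with $\max_i\norm{\nabla f_i(x^*)}\le G$. There is a universal constant $C$ such that, for every $\varepsilon>0$, Algorithm~\ref{alg} satisfies $F(\hat x^t)-F^*\le\varepsilon$ whenever $t\ge C\,\cT(\varepsilon)$. Consequently, for all $t\ge1$,
\begin{equation}\label{eq:rate}
F(\hat x^t)-F^*\le\frac{2C\,LD^2}{t}+\sqrt{2C}\,\frac{GD}{\sqrt t}\,\exp\Big(-\frac{t}{8C\kappa^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The choice $G=\max_i\norm{\nabla f_i(z^0)}+LD$ is always valid. Hence the $\cO(1/t)$ rate holds on every problem covered by \cite[Theorem~1]{fedfw}. It requires no strong convexity, no curvature of $\dom$ and no similarity between the clients. Dropping the exponential in \eqref{eq:rate} leaves an $\cO(t^{-1/2})$ bound that does not involve $\kappa$.
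\end{remark}

Both terms of $\cT$ are necessary. An \emph{instance} with parameters $(n,L,G,D,\kappa)$ consists of a compact convex set of any dimension with diameter at most $D$ and width at least $D/\kappa$, a feasible starting point, and $n$ losses as in Theorem~\ref{thm:main}. In a \emph{deterministic atom protocol}, all parties know the set, the starting point and the parameters. In each round, every client uploads an atom that is an arbitrary function of its own loss and of all earlier uploads. The output is a function of the uploads, and lies in the convex hull of the uploads and the starting point. Local computation is unrestricted. Both \FedFW{} (with a common starting point) and \CV{} are such protocols.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $\kappa\ge6$ and $0<n\varepsilon\le\max\{LD^2,GD\}/420$. Suppose that a deterministic atom protocol with $T$ rounds has error at most $\varepsilon$ on every instance with parameters $(n,L,G,D,\kappa)$. Then $T\ge c\,\cT(n\varepsilon)$ for a universal constant $c>0$.
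\end{theorem}

\begin{remark}
Since $\cT(n\varepsilon)\ge\cT(\varepsilon)/n^2$, the optimal number of rounds for fixed $n$ is $\Theta(\cT(\varepsilon))$ throughout this range, with no logarithmic gap. Letting $\kappa\to\infty$ gives the lower bound $\Omega(G^2D^2/(n\varepsilon)^2)$. So the exponent $1/2$ of \cite{fedfw} cannot be improved by a bound that ignores the shape and dimension of $\dom$. In the worst case, the slow phase lasts on the order of $\kappa^2$ rounds.
\end{remark}

\subsection{Privacy and Communication}

For the $\ell_1$ ball, each upload has $\lceil\log_2(2p)\rceil$ bits, and a client makes $\cO\big(LD^2/\varepsilon+p\log(1+GD/\varepsilon)\big)$ uploads. For the nuclear-norm ball the uploads have rank one, and $d$ replaces $p$.

The server in \CV{} learns increasingly accurate estimates of the vectors $\nabla f_i(x^*)$, so we claim no privacy guarantee. In the worst case such disclosure is unavoidable. Lemma~\ref{lem:transcript} gives linear losses for which the uploads of any deterministic $\varepsilon$-accurate protocol, \FedFW{} included, determine every client's gradient to within $2n\varepsilon/w$.

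\section{Design Variants of \CV}\label{sec:variants}

\subsection{Non-convex losses}

We measure stationarity by $\gap(x):=\max_{u\in\dom}\ip{\nabla F(x)}{x-u}$. The clients now share one model, and $h_i$ follows the current gradient as in EF21-FW. Start from $x^1\in\dom$ and $h_i^1=0$, and iterate
\begin{equation}\label{eq:nc}
h_i^{k+1}=h_i^k+\beta\,a\big(\nabla f_i(x^k)-h_i^k\big),\qquad x^{k+1}=(1-\eta)x^k+\eta\,\lmo(\bar h^k).
\end{equation}
Each iteration takes three rounds, one for each LMO call.

\begin{theorem}\label{thm:nc}
Let the $f_i$ be $L$-smooth, and put $G_1^2=\avg\norm{\nabla f_i(x^1)}^2$. With $\eta=(\kappa K)^{-1/2}$ and $\beta=2\kappa L\eta$, the first $3K$ rounds of \eqref{eq:nc} give
\[
\frac1K\sum_{k=1}^K\gap(x^k)\le\Big(F(x^1)-F^*+5LD^2+\frac{G_1^2}{2\kappa L}\Big)\sqrt{\frac\kappa K}.
\]
\end{theorem}

For each fixed problem this improves the $\cO(K^{-1/3})$ rate of \cite[Theorem~2]{fedfw}. The factor in front of $LD^2$ is $\sqrt\kappa$, compared with $\kappa^2$ in the bound of \cite{zoo} quoted above.

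\subsection{Unknown problem constants}

The convex guarantee of \FedFW{} holds for an arbitrary parameter $\lambda_0>0$. The rate $\cO(1/t)$ is attainable with the same freedom, although with a larger constant than in Theorem~\ref{thm:main}.

Start from $x^1\in\dom$ and $h_i=0$. In iteration $k$, put $\beta_k=\lambda_0/(k+1)$ and $\eta_k=2/(k+1)$, and repeat the following exchange. Client $i$ forms $e_i=\nabla f_i(x^k)-h_i$. If $\omega(e_i)>\beta_k\norm{a(e_i)}^2$, it accepts and adds $\beta_ka(e_i)$ to $h_i$; otherwise it passes. Once all clients pass, set $x^{k+1}=(1-\eta_k)x^k+\eta_k\lmo(\bar h)$.

\begin{theorem}\label{thm:free}
Let the $f_i$ be convex and $L$-smooth. For every $\lambda_0>0$ and $k\ge1$,
\[
F(x^{k+1})-F^*\le\frac{2(L+\lambda_0)D^2}{k+1}.
\]
The first iteration takes at most $3+8\max_i\norm{\nabla f_i(x^1)}/(\lambda_0w)$ rounds. Every later iteration takes at most $3+6\kappa^2+12\kappa L/\lambda_0$ rounds.
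\end{theorem}

\subsection{Stochastic gradients and local steps}

Suppose that the clients can only draw independent unbiased estimates of $\nabla f_i(x)$, with mean squared error at most $\sigma^2$. The target rate is now $t^{-1/2}$, and control variates are not needed. We set $h_i=0$ and apply to $\Phi$ a dual-averaging form of the sliding method of Lan and Zhou \cite{cgs}.

Fix an integer $K\ge1$ and $\lambda_0>0$, and put $\lambda=4L+\lambda_0K$ and $\mu=10\lambda$. Start from $x_i^0=v_i^0=z^0\in\dom$. For $k=1,\dots,K$, with $\gamma_k=2/(k+1)$, client $i$ proceeds as follows.
\begin{enumerate}
\item Set $y_i^k=(1-\gamma_k)x_i^{k-1}+\gamma_kv_i^{k-1}$. Let $g_i^k$ be the mean of $K$ gradient samples at $y_i^k$, plus $\lambda(y_i^k-\bar y^k)$.
\item Obtain $v_i^k$ by $K$ FW steps from $z^0$, with step-sizes $2/(j+1)$, on the function $v\mapsto\frac\mu2\norm{v-z^0}^2+\sum_{l\le k}l\ip{g_i^l}{v}$. Upload the $K$ atoms.
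\item Set $x_i^k=(1-\gamma_k)x_i^{k-1}+\gamma_kv_i^k$.
\end{enumerate}
All combination weights are fixed in advance, so the server can compute $\bar x^k$ and $\bar y^{k+1}$ from the atoms. The method takes $2K^2$ rounds, of which only $K$ require a broadcast.

\begin{theorem}\label{thm:sto}
Let the $f_i$ be convex and $L$-smooth, and put $\zeta^2=\avg\norm{\nabla f_i(x^*)-\nabla F(x^*)}^2$. Then
\[
\E F(\bar x^K)-F^*\le\frac{720LD^2}{K^2}+\frac1K\Big(180\lambda_0D^2+\frac{\sigma^2+2\zeta^2}{\lambda_0}\Big).
\]
\end{theorem}

After $t=2K^2$ rounds this is $\cO(t^{-1/2})$, with no dependence on $\kappa$. The rate in \cite[Theorem~3]{fedfw} is $\cO(t^{-1/3})$.

\section{Conclusions}\label{sec:conclusions}

Clients that upload only atoms can match the convex complexity of centralized FW, up to a universal factor and an additive term that is logarithmic in the accuracy. For a fixed number of clients, this is optimal among deterministic atom protocols.

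The results have several limitations. Algorithm~\ref{alg} needs bounds on $L$, $G$, $D$ and $w$. Its universal constant is large, and we report no experiments. The lower bound is a worst case over sets; it does not cover randomized protocols or settle the dependence on $n$. We do not know whether the factor $\sqrt\kappa$ in Theorem~\ref{thm:nc} is necessary. Finally, we have not treated partial participation or client-specific constraint sets, both of which are considered in \cite{fedfw}.

\appendix

\section{Convergence Analysis in the Convex Case}

We equip $(\R^p)^n$ with the inner product $\ip XY_n=\avg\ip{x_i}{y_i}$ and its norm $\norm\cdot_n$. The same symbol denotes the root mean square of $n$ numbers. In this geometry $\dom^n$ has diameter at most $D$, and the $i$th component of $\nabla\Phi(X)$ is
\[
\nabla f_i(x_i)-h_i+\bar h+\lambda(x_i-\bar x).
\]
Subtracting the mean is an orthogonal projection, so $\Phi$ is convex and $(L+\lambda)$-smooth. For $X^*=(x^*,\dots,x^*)$ we have $\Phi(X^*)=F^*$.

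We use two standard facts. First, suppose that
\begin{equation}\label{eq:rec}
\Delta_{j+1}\le(1-\eta_j)\Delta_j+\tfrac12BD^2\eta_j^2,\qquad\eta_j=2/(j+1),\quad j=1,\dots,N.
\end{equation}
Multiplying by $j(j+1)$ and summing gives
\begin{equation}\label{eq:fw}
\Delta_{N+1}\le 2BD^2/(N+1).
\end{equation}
The residuals of FW on a convex $B$-smooth function over a set of diameter at most $D$ satisfy \eqref{eq:rec}; see \cite{jaggi}.

Second, a convex $L$-smooth function $f$ satisfies $\norm{\nabla f(x)-\nabla f(y)}^2\le2L(f(x)-f(y)-\ip{\nabla f(y)}{x-y})$ \cite[Theorem~2.1.5]{nesterov}. Averaging over the clients and using $\ip{\nabla F(x^*)}{x-x^*}\ge0$ gives
\begin{equation}\label{eq:coco}
\avg\norm{\nabla f_i(x)-\nabla f_i(x^*)}^2\le2L\,(F(x)-F^*)\qquad(x\in\dom).
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $\lambda\ge4L$, and suppose that $\avg\norm{h_i+b-\nabla f_i(x^*)}^2\le R^2$ for some vector $b$. Then every $X\in\dom^n$ satisfies
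\[
F(\bar x)-F^*\le2\,(\Phi(X)-F^*)+2R^2/\lambda .
\]
\end{lemma}

\begin{proof}
Both $h_i-\bar h$ and $x_i-\bar x$ sum to zero over $i$, so $\sum_i\ip{h_i-\bar h}{x_i}=\sum_i\ip{h_i+b}{x_i-\bar x}$. Therefore
\begin{align*}
\Phi(X)&\ge F(\bar x)+\avg\Big(\ip{\nabla f_i(\bar x)-h_i-b}{x_i-\bar x}+\frac\lambda2\norm{x_i-\bar x}^2\Big)\\
&\ge F(\bar x)-\frac1{2\lambda}\cdot\avg\norm{\nabla f_i(\bar x)-h_i-b}^2\\
&\ge F(\bar x)-\frac{2L(F(\bar x)-F^*)+R^2}{\lambda}.
\end{align*}
The first line uses convexity at $\bar x$, and the second minimizes each quadratic. The third uses $\norm{u+v}^2\le2\norm u^2+2\norm v^2$ and \eqref{eq:coco}. Subtract $F^*$ and use $2L/\lambda\le1/2$.
\end{proof}

\begin{lemma}\label{lem:refine}
Let $0<\tau\le M$. If the residual $e=g-h_i$ has norm $r\le M$ when $\textsc{Refine}(g,M,\tau)$ starts, then it has norm at most $\max\{r/4,\tau\}$ when the procedure ends.
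\end{lemma}

\begin{proof}
We show that $\norm e$ never increases and that $\norm e\le\rho$ throughout. At a pass, \eqref{eq:a} gives $\norm e\le\omega(e)/w<\rho/2$, so the bound survives the halving. At an acceptance, with $\beta=w\rho/(2D^2)$,
\[
\norm{e-\beta a(e)}^2\le\norm e^2-\beta w\rho+\beta^2D^2=\norm e^2-\frac{\rho^2}{4\kappa^2}\le\Big(1-\frac1{4\kappa^2}\Big)\norm e^2 .
\]
If there are at least $\lceil12\kappa^2\rceil$ acceptances, the final squared norm is at most $\exp(-3)\,r^2\le r^2/16$. Otherwise there are at least $\lceil\log_2(M/\tau)\rceil$ passes, and the final $\rho$ is at most $\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In part (a) we bound the error after each stage. In part (b) we count the rounds, and in part (c) we deduce \eqref{eq:rate}.

\medskip\noindent\textbf{(a)}
Let $d_i^k$ be the value of $\norm{h_i-\nabla f_i(x^*)}$ at the end of stage $k$. Define $u_0$ and $R_0$ by the formulas in Algorithm~\ref{alg}. Then $u_0=G$, because $\varepsilon_0\ge Gw$. We prove by induction that
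\begin{equation}\label{eq:inv}
\max_id_i^k\le u_k+2LD,\qquad\norm{d^k}_n\le R_k,\qquad F(z^k)-F^*\le\varepsilon_k .
\end{equation}
For $k=0$ we have $d_i^0\le G$, and smoothness gives $F(z^0)-F^*\le GD+LD^2/2$.

Let $k\ge1$. If $u_k=G$, then \textsc{Refine} has not yet been called. So $d_i^k\le G=u_k$, and the first two claims hold. Otherwise put $\delta_i=\norm{\nabla f_i(z^{k-1})-\nabla f_i(x^*)}$. Smoothness gives $\delta_i\le LD$, and \eqref{eq:coco} gives $\norm\delta_n\le\sqrt{2L\varepsilon_{k-1}}=2\sqrt{L\varepsilon_k}$. Since $u_{k-1}\le2u_k$, the initial residual in \textsc{Refine} has norm at most
\[
d_i^{k-1}+\delta_i\le2u_k+3LD .
\]
Lemma~\ref{lem:refine} therefore applies. With the triangle inequality it yields
\[
d_i^k\le\tfrac14(d_i^{k-1}+\delta_i)+\tfrac12u_k+\delta_i=\tfrac14d_i^{k-1}+\tfrac54\delta_i+\tfrac12u_k .
\]
Taking the maximum and the root mean square over $i$, we obtain
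\[
\max_id_i^k\le u_k+\tfrac74LD,\qquad\norm{d^k}_n\le u_k+\big(\sqrt2+\tfrac52\big)\sqrt{L\varepsilon_k}\le R_k .
\]
So the first two claims hold in this case too.

The inner loop of stage $k$ is FW on $\Phi$ with $\lambda=\lambda_k\ge64L$. Since $\min_{\dom^n}\Phi\le F^*$, the bound \eqref{eq:fw} and Lemma~\ref{lem:transfer} with $b=0$ give
\[
F(z^k)-F^*\le\frac{4(L+\lambda_k)D^2}{N_k+1}+\frac{2R_k^2}{\lambda_k}\le\frac{5\lambda_kD^2}{N_k}+\frac{\varepsilon_k}2\le\varepsilon_k .
\]
This proves \eqref{eq:inv}.

\medskip\noindent\textbf{(b)}
Put
\[
P_k=\frac{LD^2}{\varepsilon_k},\qquad y_k=\frac{G^2w^2}{\varepsilon_k^2},\qquad Q_k=\frac{u_k^2D^2}{\varepsilon_k^2}=\kappa^2\min\{y_k,1\}.
\]
For $k\ge1$ we have $\varepsilon_k\le\max\{GD,LD^2\}$, and hence $P_k+Q_k\ge1$. From $R_k^2\le2u_k^2+32L\varepsilon_k$ we get $N_k\le1+80Q_k+1280P_k$.

If \textsc{Refine} is called in stage $k$, then $u_k=\varepsilon_k/w$. In that case $Q_k=\kappa^2$ and $M/\tau=4+6LDw/\varepsilon_k\le4+6P_k$, so the call takes at most $24Q_k+12P_k+12$ rounds. Altogether, stage $k$ takes at most $1305(P_k+Q_k)$ rounds.

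Since $y_{k-1}=y_k/4$ and $\log s\ge1-1/s$,
\[
\log(1+y_k)-\log(1+y_{k-1})\ge\frac{3y_k}{4(1+y_k)}\ge\frac38\min\{y_k,1\}.
\]
If $\varepsilon\ge\varepsilon_0$, no round is needed. Otherwise let $K$ be the first index with $\varepsilon_K\le\varepsilon$, so that $\varepsilon_K>\varepsilon/2$. Then
\[
\sum_{k=1}^KP_k\le\frac{4LD^2}\varepsilon,\qquad\sum_{k=1}^KQ_k\le\frac83\kappa^2\log(1+y_K)\le\frac{32}3\kappa^2\log\Big(1+\frac{G^2w^2}{\varepsilon^2}\Big).
\]
Thus stage $K$ ends within $C\,\cT(\varepsilon)$ rounds, with $C=14000$. By \eqref{eq:inv}, its output and all later outputs have error at most $\varepsilon$.

\medskip\noindent\textbf{(c)}
Given $t\ge1$, put $s=t/(2C\kappa^2)$ and
\[
\varepsilon=\max\big\{2CLD^2/t,\ Gw\,(\exp(s)-1)^{-1/2}\big\}.
\]
Then $C\,\cT(\varepsilon)\le t$. The inequality $\exp(s)-1\ge s\exp(s/2)$ now gives \eqref{eq:rate}. \qed

\section{Analysis of the Lower Bound}

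We first show that the uploads must identify the gradients. Let $m=\lfloor n/2\rfloor$. For a tuple $\mathbf g=(g_1,\dots,g_m)$ with $\norm{g_j}\le G$, let $I(\mathbf g)$ be the instance with
\[
f_{2j-1}(x)=\ip{g_j}x,\qquad f_{2j}(x)=-\ip{g_j}x\qquad(j=1,\dots,m),
\]
and with $f_n=0$ if $n$ is odd. The \emph{transcript} of a run is the list of all its uploads.

\begin{lemma}\label{lem:transcript}
Fix a set of width at least $w$ and a starting point. Suppose that a deterministic protocol has error at most $\varepsilon$ for all linear losses with gradients of norm at most $G$. If $I(\mathbf g)$ and $I(\mathbf g')$ have the same transcript, then $\norm{g_j-g_j'}\le2n\varepsilon/w$ for every $j$.
\end{lemma}

\begin{proof}
Give each client its loss from either one of the two instances. By induction on the rounds, every such mixture produces the same transcript, and hence the same output $x$. Starting from $I(\mathbf g)$, switch only client $2j-1$, or only client $2j$, to its loss in $I(\mathbf g')$. The two resulting objectives are $\pm\frac1n\ip{g_j'-g_j}{\cdot}$. The errors of $x$ for these objectives add up to $\omega(g_j'-g_j)/n$. Thus $w\norm{g_j'-g_j}\le2n\varepsilon$.
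\end{proof}

Next we need a set whose atoms carry little information. The following random construction is standard in convex geometry.

\begin{lemma}\label{lem:polytope}
For every $\nu\ge6$ there are a dimension $p$ and a polytope in $\R^p$ with diameter at most $D$, width at least $D/\nu$, and at most $\exp(17p/\nu^2)$ vertices.
\end{lemma}

\begin{proof}
Put $\alpha=2/\nu\le1/3$, and let $v$ be a unit vector. The unit ball contains the cylinder with axis $v$, radius $\sqrt{1-4\alpha^2}$ and $\alpha\le\ip xv\le2\alpha$. It is contained in a cylinder of radius $1$ and height $2$. So a uniform random point $x$ of the ball satisfies $\ip xv\ge\alpha$ with probability at least
\[
\frac\alpha2(1-4\alpha^2)^{(p-1)/2}\ge\frac\alpha2\exp(-4\alpha^2p)=:q .
\]
Take an $(\alpha/2)$-net of the unit sphere with at most $(1+4/\alpha)^p$ points. Draw $N=\lceil2pq^{-1}\log(1+4/\alpha)\rceil$ independent points from the ball. Since $(1+4/\alpha)^p\exp(-qN)<1$, there is an outcome in which every net point has inner product at least $\alpha$ with some sample. Every unit vector then has inner product at least $\alpha/2$ with some sample.

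The convex hull of the samples therefore has width at least $\alpha$ and diameter at most $2$. Scale it by $D/2$. For fixed $\nu$ we have $\log N=16p/\nu^2+\cO(\log p)$, which is at most $17p/\nu^2$ for large $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $\varepsilon'=n\varepsilon$. Parts (a) and (b) treat the two terms of $\cT(\varepsilon')$, and part (c) combines them.

\medskip\noindent\textbf{(a)}
Suppose that $\varepsilon'\le GD/420$. Put $\nu=\min\{\kappa,GD/(4\varepsilon')\}\ge6$, and take the polytope of Lemma~\ref{lem:polytope}. It is admissible because $\nu\le\kappa$.

Let $S$ be a maximal subset of the ball of radius $G$ whose pairwise distances exceed $2\nu\varepsilon'/D$. The closed balls of radius $2\nu\varepsilon'/D$ around $S$ cover that ball, so $|S|\ge(GD/(2\nu\varepsilon'))^p$. By Lemma~\ref{lem:transcript}, the instances $I(\mathbf g)$ with $\mathbf g\in S^m$ have distinct transcripts. There are at most $\exp(17pnT/\nu^2)$ transcripts, and $m\ge n/3$. Hence
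\[
T\ge\frac{\nu^2}{51}\log\frac{GD}{2\nu\varepsilon'} .
\]
Let $y=GD/(\kappa\varepsilon')$. If $y\ge4$, then $\nu=\kappa$ and $\log(y/2)\ge\frac15\log(1+y^2)$. If $y<4$, then the logarithm in the display equals $\log2$, and $\nu^2=\kappa^2y^2/16\ge\frac1{16}\kappa^2\log(1+y^2)$. In both cases,
\[
T\ge\frac{\kappa^2}{1200}\log(1+y^2).
\]

\medskip\noindent\textbf{(b)}
Suppose that $\varepsilon'\le LD^2/420$. We adapt the sparsity argument of \cite{jaggi} to a set of large width. Put $r=nT+1$ and $d=2r$. Let $\Sigma$ be the probability simplex in $\R^d$ and $B$ the unit ball, and define
\[
\dom_0=\operatorname{conv}\big((\Sigma\times\{0\})\cup(B\times\{1\})\big).
\]
This set lies in $B\times[0,1]$, so its diameter is at most $\sqrt5$. Its width in a unit direction $(v,s)$ is at least $\max\{2\norm v,|s|\}\ge2/\sqrt5$. Start at a vertex of $\Sigma\times\{0\}$, and let $x^*=(\mathbf 1/d,0)$.

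Every atom is a vertex of $\Sigma\times\{0\}$ or belongs to $B\times\{1\}$. So any output has the form $x=((1-\theta)z+\theta b,\theta)$, where $\theta\in[0,1]$, $b\in B$, and $z\in\Sigma$ has at most $r$ nonzero entries. We have
\[
\norm{z-\mathbf 1/d}^2=\norm z^2-\frac1d\ge\frac1{2r},\qquad\norm{x-(z,0)}\le\sqrt5\,\theta\le\sqrt5\,\norm{x-x^*}.
\]
The triangle inequality gives $\norm{x-x^*}\ge(2r)^{-1/2}/(1+\sqrt5)$.

Now scale the set and all these points by $D/\sqrt5$. The scaled set has diameter at most $D$ and width at least $2D/5\ge D/\kappa$. Give every client the loss $\frac L2\norm{x-x^*}^2$, whose gradient vanishes at $x^*$. Then
\[
\varepsilon\ge\frac{LD^2}{20(1+\sqrt5)^2r}\ge\frac{LD^2}{210(nT+1)} .
\]
Since $\varepsilon\le LD^2/420$, it follows that $T\ge LD^2/(420\varepsilon')$.

\medskip\noindent\textbf{(c)}
At least one of (a) and (b) applies, so $T\ge1$. If one of them does not apply, the corresponding term of $\cT(\varepsilon')$ is at most $420^2\le420^2\,T$. In every case, each term of $\cT(\varepsilon')$ is at most a universal multiple of $T$. \qed

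\section{Convergence Analysis of the Shared-Model Variants}

Let $x\in\dom$, $e_i=\nabla f_i(x)-h_i$ and $v=\lmo(\bar h)$. For every $u\in\dom$,
\[
\ip{\nabla F(x)}{v-u}=\ip{\bar h}{v-u}+\avg\ip{e_i}{v-u}\le\avg\omega(e_i).
\]
By smoothness, the point $x^+=(1-\eta)x+\eta v$ with $\eta\in[0,1]$ therefore satisfies
\begin{equation}\label{eq:descent}
F(x^+)\le F(x)-\eta\,\gap(x)+\eta\cdot\avg\omega(e_i)+\tfrac12L\eta^2D^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:nc}}

Put $e_i^k=\nabla f_i(x^k)-h_i^k$. Then $e_i^{k+1}=e_i^k-\beta a(e_i^k)+\xi$, where $\xi=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$ has norm at most $L\eta D$. By \eqref{eq:a} and the choice of $\beta$,
\[
2\ip{e_i^k}\xi\le2\kappa L\eta\,\omega(e_i^k)=\beta\,\omega(e_i^k),\qquad\norm{\xi-\beta a(e_i^k)}\le\tfrac32\beta D .
\]
Expanding the square gives
\[
\norm{e_i^{k+1}}^2\le\norm{e_i^k}^2-\beta\,\omega(e_i^k)+\tfrac94\beta^2D^2 .
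\]
Averaging over $i$ and $k$, we obtain
\[
\frac1K\sum_{k=1}^K\avg\omega(e_i^k)\le\frac{G_1^2}{\beta K}+\frac94\beta D^2 .
\]
Now sum \eqref{eq:descent} over $k$ and divide by $\eta K$:
\[
\frac1K\sum_{k=1}^K\gap(x^k)\le\frac{F(x^1)-F^*}{\eta K}+\frac{G_1^2}{2\kappa L\eta K}+\Big(\frac92\kappa+\frac12\Big)L\eta D^2 .
\]
The claim follows from $\kappa\ge1$ and $1/(\eta K)=\kappa\eta=\sqrt{\kappa/K}$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

When all clients pass in iteration $k$, we have $\omega(e_i)\le\beta_kD^2=\lambda_0\eta_kD^2/2$. Convexity gives $\gap(x^k)\ge F(x^k)-F^*$. So \eqref{eq:descent} implies \eqref{eq:rec} with $B=L+\lambda_0$, and \eqref{eq:fw} gives the error bound.

It remains to count the rounds. An acceptance replaces a residual $e\ne0$ by $e'=e-\beta_ka(e)$, and
\[
0\le\norm{e'}^2\le\norm e^2-\beta_k\omega(e)\le\norm e^2-\beta_kw\norm e .
\]
Hence $\norm{e'}\le\norm e-\beta_kw/2$. In the first iteration, client $i$ therefore accepts at most $4\norm{\nabla f_i(x^1)}/(\lambda_0w)$ times. At the start of iteration $k\ge2$, its residual has norm at most $\beta_{k-1}D^2/w+L\eta_{k-1}D$. The number of its acceptances in that iteration is then at most
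\[
\frac2{\beta_kw}\Big(\frac{\beta_{k-1}D^2}w+L\eta_{k-1}D\Big)\le3\kappa^2+\frac{6\kappa L}{\lambda_0}.
\]
A client that passes keeps passing until the iteration ends. Each exchange takes two rounds, and the final exchange and the FW step add three more. \qed

\section{Convergence Analysis in the Stochastic Case}

\subsection{Proof of Theorem~\ref{thm:sto}}

Write $X^k,Y^k,V^k,\mathbf G^k$ for the tuples of local vectors, and put $\Xi^k=\mathbf G^k-\nabla\Phi(Y^k)$. Conditionally on the earlier iterations, $\Xi^k$ has mean zero and $\E\norm{\Xi^k}_n^2\le\sigma^2/K$. Define $A_k=k(k+1)/2$ and
\[
\ell_k(U)=\Phi(Y^k)+\ip{\mathbf G^k}{U-Y^k}_n,\qquad\psi_k(U)=\frac\mu2\norm{U-X^0}_n^2+\sum_{j=1}^kj\,\ell_j(U).
\]
Let $W^k$ minimize $\psi_k$ over $\dom^n$, with value $\psi_k^*$. In particular, $W^0=V^0$ and $\psi_0^*=0$.

Up to a constant, $\psi_k$ is the average of the functions in step~2. Strong convexity and \eqref{eq:fw} give, for all $k\ge0$,
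\[
\frac\mu2\norm{V^k-W^k}_n^2\le\psi_k(V^k)-\psi_k^*\le\delta:=\frac{2\mu D^2}{K+1}.
\]
Put $r_k=\norm{V^k-V^{k-1}}_n$. Since $\norm{V^k-W^{k-1}}_n^2\ge\frac12r_k^2-\norm{V^{k-1}-W^{k-1}}_n^2$, strong convexity of $\psi_{k-1}$ yields
\begin{equation}\label{eq:psi}
\psi_k^*+\delta\ge\psi_{k-1}(V^k)+k\,\ell_k(V^k)\ge\psi_{k-1}^*+\frac\mu4r_k^2-\delta+k\,\ell_k(V^k).
\end{equation}

The iterates satisfy $A_kX^k=A_{k-1}X^{k-1}+kV^k$ and $X^k-Y^k=\gamma_k(V^k-V^{k-1})$. Also $A_k\gamma_k^2\le2$ and $L+\lambda\le\mu/8$. Smoothness and convexity of $\Phi$ at $Y^k$ therefore give
\[
A_k\Phi(X^k)\le A_{k-1}\Phi(X^{k-1})+k\,\ell_k(V^k)-k\ip{\Xi^k}{V^k-Y^k}_n+\frac\mu8r_k^2 .
\]
Insert \eqref{eq:psi}, and use $k\norm{\Xi^k}_nr_k-\mu r_k^2/8\le2k^2\norm{\Xi^k}_n^2/\mu$. We obtain
\[
A_k\Phi(X^k)-\psi_k^*\le A_{k-1}\Phi(X^{k-1})-\psi_{k-1}^*+2\delta+\frac{2k^2}\mu\norm{\Xi^k}_n^2-k\ip{\Xi^k}{V^{k-1}-Y^k}_n .
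\]
The last term has mean zero. By unbiasedness and convexity, $\E\psi_K^*\le\E\psi_K(X^*)\le\mu D^2/2+A_KF^*$. Summing over $k$, with $2K\delta\le4\mu D^2$ and $\sum_{k\le K}k^2\le KA_K$, gives
\[
\E\Phi(X^K)-F^*\le\frac{9\mu D^2}{2A_K}+\frac{2\sigma^2}\mu\le\frac{90\lambda D^2}{K^2}+\frac{\sigma^2}{5\lambda}.
\]
Finally, apply Lemma~\ref{lem:transfer} with $h_i=0$, $b=\nabla F(x^*)$ and $R=\zeta$:
\[
\E F(\bar x^K)-F^*\le\frac{180\lambda D^2}{K^2}+\frac{\sigma^2+2\zeta^2}\lambda .
\]
Substituting $\lambda=4L+\lambda_0K$ proves the theorem. \qed

\end{document}
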